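\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Screening Rules and the Undecidability of\\ Active Set Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
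Safe screening rules find the active set of a convex problem with separable
regularization in finitely many iterations. Ndiaye, Fercoq and Salmon bounded
this number using the rate of the solver and a margin that depends on the
unknown solution. We show that no computable function of the data can replace
this margin. For one fixed, well-conditioned design and an explicit convex
perturbation of the elastic net, it is undecidable from exact rational
observations whether a given feature is active. The resulting lower bound holds
for every identification procedure, safe or heuristic. In contrast, Gaussian
noise on the observations restores a logarithmic bound for least squares with
any strongly convex coordinate-wise penalty.
\end{abstract}

\section{Introduction}

Sparse estimators use few of the available features, and a solver saves time
and memory if it learns early which ones. Safe screening rules \cite{EVR}
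discard features whose coefficient is certified to vanish, and those built on
the duality gap \cite{FGS} become sharper as the solver progresses. Ndiaye,
Fercoq and Salmon \cite{NFS} derived such rules for an arbitrary separable
convex regularizer, and counted the iterations needed to discard all inactive
features. When the regularizer is strongly convex and the solver converges
linearly at rate $\kappa$, their count is of order
$\kappa^{-1}\log(1/\delta_{\cZ})$. The margin $\delta_{\cZ}$ measures how close
the inactive features come to being active.

However, the margin is a function of the solution, so this count is not
available before the problem is solved. For the Lasso and the elastic net with
rational data, Cramer's rule bounds $\log(1/\delta_{\cZ})$ by a polynomial in
the size of the data. One may hope for a similar guarantee, perhaps with faster
growth, for every explicit regularizer covered by the general theory. We show
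that there is none. Our contributions are the following.
\begin{itemize}
\item We add to the elastic net a convex term, given by a one-line formula,
with a kink at every nonzero dyadic rational. We show that the binary digits of
the penalized least-squares estimator can record the whole run of an arbitrary
program.

\item We construct one design matrix, with singular values in $[1/3,2/3]$, for
which no algorithm can tell the observations that make a given feature inactive
from those that make its coefficient nonzero (Theorem~\ref{th:main}). Hence no
identification procedure has a computable bound on its number of iterations
(Proposition~\ref{prop:time}), although proximal gradient multiplies the
suboptimality by at most $2/3$ at each step. Undecidability also holds for the
plain $\ell_1$ penalty with an explicit smooth loss.

\item We show that both the infinitely many kinks and the worst-case choice of
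the observations are needed. Truncating the penalty or adding noise makes the
identification time predictable.
\end{itemize}

\paragraph{Notation.}
The design $X\in\bbR^{n\times p}$ has nonzero columns $X_j$, and $y\in\bbR^n$
collects the observations. Norms are Euclidean for vectors and spectral for
matrices. We write $\one$ for the all-ones vector, $e_j$ for a coordinate
vector, and $\interior C$, $\bd C$ for the interior and boundary of a set $C$.
The bracket $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise. For
a rational vector $y$, $\size(y)$ is the total number of bits of its numerators
and denominators. A map is \emph{computable} if a Turing machine evaluates it
and stops on every input. A \emph{program} is a Turing machine without input;
it accepts, rejects or runs forever.

\section{General framework}

We study the problem
\begin{equation}\label{eq:primal}
\hat\beta=\argmin_{\beta\in\bbR^p}P(\beta),\qquad
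P(\beta)=\frac12\norm{y-X\beta}^2+\Omega(\beta),\qquad
\Omega(\beta)=\sum_j\Omega_j(\beta_j).
\end{equation}
Each $\Omega_j$ is proper, closed and $\mu$-strongly convex with $\mu>0$, and
$\partial\Omega_j(0)$ has nonempty interior. The dual objective is
$D(\theta)=\frac12\norm{y}^2-\frac12\norm{y-\theta}^2-\Omega^*(X^\top\theta)$,
where $\Omega^*$ is the conjugate of $\Omega$. It is maximal at
$\hat\theta=y-X\hat\beta$. We set $\Gap(\beta,\theta)=P(\beta)-D(\theta)$ and
$L=1+\norm{X}^2/\mu$.

\subsection{Identification rules}

Following \cite{NFS}, the inactive set and the margin are
\[
\cZ=\{j:\ X_j^\top\hat\theta\in\interior\partial\Omega_j(0)\},\qquad
\delta_{\cZ}=\frac12\min_{j\in\cZ}
\frac{\dist\big(X_j^\top\hat\theta,\bd\partial\Omega_j(0)\big)}{\norm{X_j}},
\]
with $\delta_{\cZ}=+\infty$ if $\cZ$ is empty. The active set $\cA$ is the
complement of $\cZ$, and it contains the support of $\hat\beta$. An instance is
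\emph{non-degenerate} if $\cA$ equals this support.

Given iterates $\beta_k$, let $\theta_k=y-X\beta_k$ and
$r_k=\sqrt{2\Gap(\beta_k,\theta_k)}$. The ball with center $\theta_k$ and
radius $r_k$ contains $\hat\theta$. The Gap Safe rule discards feature $j$ when
$X_j^\top$ maps this ball into $\interior\partial\Omega_j(0)$. Writing
$\cE_k=P(\beta_k)-P(\hat\beta)$, one has $\Gap(\beta_k,\theta_k)\le L\cE_k$
\cite{DFTJ}. This gives the bound whose limits we study.

\begin{proposition}[\cite{NFS}]\label{prop:nfs}
If $\cE_k\le e^{-\kappa k}\cE_0$ for all $k$, then the Gap Safe rule discards
exactly the features of $\cZ$ at every iteration
\[
k>\frac1\kappa\log\frac{2L\cE_0}{\delta_{\cZ}^2}.
\]
\end{proposition}

\subsection{Example: a staircase penalty}

For $0<\rho<1/2$, define
\begin{equation}\label{eq:omega}
\omega_\rho(t)=(1-2\rho)\sum_{k\ge1}\rho^k\sum_{i\ge1}
\max\big(|t|-i2^{-k},\,0\big).
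\end{equation}
The inner sum is a convex piecewise affine function that attracts $t$ to the
multiples of $2^{-k}$, like the regularizers used for quantization \cite{PARQ}.
The outer sum combines all precisions with geometric weights. The derivative of
$\omega_\rho$ reads the binary digits of its argument in base $1/\rho$.

\begin{lemma}[Change of base]\label{lm:base}
The function $\omega_\rho$ is convex and $0\le\omega_\rho(t)\le\rho t^2$. If
$t=\sum_{k\ge1}d_k2^{-k}\in(0,1)$, with $d_k\in\{0,1\}$, is not a dyadic
rational, then $\omega_\rho$ is differentiable at $t$ and
\[
\omega_\rho'(t)=\sum_{k\ge1}d_k\rho^k.
\]
\end{lemma}

\begin{proof}
The $k$-th inner sum is convex, and comparison with an integral bounds it by
$2^{k-1}t^2$. This gives the first claim. On $[0,1]$ this sum is
$2^k$-Lipschitz, and its derivative at a non-dyadic $t$ is
$\lfloor2^kt\rfloor=\sum_{l\le k}d_l2^{k-l}$. Since $2\rho<1$, we may
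differentiate term by term, and
$(1-2\rho)\sum_{k\ge l}\rho^k2^{k-l}=\rho^l$.
\end{proof}

Our regularizer is
\begin{equation}\label{eq:penalty}
\Omega_j(t)=|t|+\frac{t^2}{8}+\omega_{\rho_j}(t),\qquad
\rho_j\in\{2^{-64},\,2^{-96}\}.
\end{equation}
It is within $2^{-64}t^2$ of an elastic net, it has $\mu=1/4$, and
$\partial\Omega_j(0)=[-1,1]$. The screening test is therefore the usual
inequality $|X_j^\top\theta_k|+r_k\norm{X_j}<1$. The series converges
geometrically, so $\Omega_j$ and its proximal map can be evaluated to any
accuracy. If the columns of $X$ are orthogonal, then $j\in\cZ$ exactly when
$|X_j^\top y|<1$. The difficulty below thus comes from the coupling between
features.

\section{Running a program inside the solution}

By Lemma~\ref{lm:base}, the optimality conditions let the $k$-th digit of a
coefficient act on the digits near position $64k$ or $96k$ of the other
coefficients. The products of powers of $64$ and $96$ form a two-dimensional
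grid, on which we lay out a cellular automaton.

There are two obstacles. The coupling matrix must be symmetric and positive
definite, so every interaction also acts backwards and every coefficient acts
on itself. These unwanted interactions then produce many digits that we do not
control, and the final test must ignore them exactly.

Throughout this section, we set
\[
B=2^{32},\qquad H=2^{25},\qquad \bit(u)=\lfloor u/H\rfloor\bmod2,
\]
and we apply $\bit$ to integer vectors entry by entry.

\subsection{A one-way cellular automaton}

Let $\Gamma$ be a finite alphabet with a blank symbol $\square$ and a halting
symbol $\blacksquare$. Let $\Phi:\Gamma^2\to\Gamma$ satisfy
$\Phi(\square,\square)=\square$. A word $w=w_0\cdots w_l$ generates rows
$x_s:\bbZ\to\Gamma$. The row $x_0$ equals $w$ on $\{0,\dots,l\}$ and is blank
elsewhere, and
\[
x_{s+1}(a)=\Phi\big(x_s(a-1),x_s(a)\big).
\]
Thus $x_s$ is blank outside $\{0,\dots,l+s\}$. We say that $w$ \emph{halts} if
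some row contains two adjacent symbols $\blacksquare$, and we denote by $T(w)$
the index of the first such row. The next lemma is the classical simulation of
Turing machines by cellular automata \cite{Smith}. We recall it to fix the size
of the alphabet.

\begin{lemma}\label{lm:automaton}
There is such a pair $(\Gamma,\Phi)$ with $|\Gamma|=1121$ and the following
property. From any program one can compute a word that halts if and only if the
program stops.
\end{lemma}

\begin{proof}
There is a universal one-tape machine with $7$ states and $4$ symbols: from any
program one can compute a finite initial configuration on which this machine
stops if and only if the program does \cite{Minsky,Rogozhin}. A tape cell holds
a symbol, and either no head or the head in one of $7$ states. Let $\Sigma$
consist of these $32$ contents and of $\blacksquare$, with $\square$ the blank
cell without head.

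One step of the machine is a local rule $G:\Sigma^3\to\Sigma$ with
$G(\square,\square,\square)=\square$. We let $G$ write $\blacksquare$ in the
cell of the head when the machine stops, and return $\blacksquare$ whenever one
of its arguments is $\blacksquare$.

Let $\Gamma$ consist of $\Sigma$ and of new symbols
$\langle\alpha,\alpha'\rangle$ for $\alpha,\alpha'\in\Sigma$, where
$\langle\square,\square\rangle$ is identified with $\square$. Then
$|\Gamma|=33+33^2-1$. Put
\[
\Phi(\alpha,\alpha')=\langle\alpha,\alpha'\rangle,\qquad
\Phi\big(\langle\alpha,\alpha'\rangle,\langle\alpha',\alpha''\rangle\big)
=G(\alpha,\alpha',\alpha''),
\]
and define $\Phi$ arbitrarily elsewhere. The two formulas overlap only at
$(\square,\square)$, where they agree. Row $2s$ is the $s$-th iterate of $G$,
shifted by $s$ cells, and odd rows do not contain $\blacksquare$. Hence
$\blacksquare$ appears if and only if the machine stops, and it then spreads to
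adjacent cells.
\end{proof}

\subsection{One step with a positive definite matrix}

Fix this automaton and consider the index sets
\[
J=\big(\Gamma^2\setminus\{(\square,\square)\}\big)\times\{2,3\},\qquad
F=J\times\{+,-\}.
\]
We have $|F|<4\cdot1121^2<2^{23}=H/4$. For $j=(\pi,\nu,\pm)\in F$ we write
$\nu_j=\nu$. Given two pairs $\pi_2,\pi_3\in\Gamma^2$, let
$z(\pi_2,\pi_3)\in\{0,1\}^F$ have the entry $[\pi=\pi_\nu]$ at $(\pi,\nu,\pm)$.
The \emph{code} of a pair $\pi$ is $\chi(\pi)=z(\pi,\pi)$. In particular, the
blank pair $(\square,\square)$ has code $0$.

\begin{lemma}[Symmetric simulation]\label{lm:step}
There exist a symmetric integer matrix $M\in\bbZ^{F\times F}$ with eigenvalues
in $[7H/4,9H/4]$, and vectors $c^0,c^1\in\bbZ^F$, such that:
\begin{enumerate}
\item[(i)] for all $z\in\{0,1\}^F$, the entries of $c^0-Mz$ and $c^1-Mz$ lie in
$(0,5H)$;
\item[(ii)] for all $z\in\{0,1\}^F$, $\bit(c^0-Mz)=0$;
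\item[(iii)] for all $\pi_2,\pi_3\in\Gamma^2$, the vector
$\bit\big(c^1-Mz(\pi_2,\pi_3)\big)$ is the code of the pair
$\big(\Phi(\pi_2),\Phi(\pi_3)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=((\alpha_2,\alpha_3),\nu')\in J$ and $(\pi,\nu)\in J$, set
\[
\ell^0_i=[\alpha_2\ne\square]+[\alpha_3\ne\square],\qquad
A_{i,(\pi,\nu)}=[\alpha_\nu\ne\Phi(\pi)]-[\alpha_\nu\ne\square].
\]
Splitting $F$ according to the sign, write $z(\pi_2,\pi_3)=(\zeta,\zeta)$ with
$\zeta\in\{0,1\}^J$. Since $\Phi(\square,\square)=\square$, the vector
$\ell=\ell^0+A\zeta$ has the entries
\begin{equation}\label{eq:mismatch}
\ell_i=[\alpha_2\ne\Phi(\pi_2)]+[\alpha_3\ne\Phi(\pi_3)]\in\{0,1,2\}.
\end{equation}
Now define
\[
S=\begin{pmatrix}A+A^\top&A-A^\top\\A^\top-A&-A-A^\top\end{pmatrix},\qquad
M=2H\,I-S,
\]
\[
c^0=\frac{5H}{2}\one,\qquad
c^1=\begin{pmatrix}(4H-1)\one+2\ell^0\\3H\one-2\ell^0\end{pmatrix}.
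\]
The matrix $S$ is symmetric. The entries of $A$ lie in $\{-1,0,1\}$, so the
absolute values in any row of $S$ sum to at most $2|J|=|F|<H/4$. Therefore
$\norm{S}<H/4$, and the entries of $Sz$ lie in $(-H/4,H/4)$ for all
$z\in\{0,1\}^F$. This gives the eigenvalue bounds and (i).

The function $\bit$ has period $2H$, so $\bit(c-Mz)=\bit(c+Sz)$ for every
integer vector $c$. The entries of $c^0+Sz$ lie in $(2H,3H)$, which gives (ii).
Finally, $S(\zeta,\zeta)=(2A\zeta,-2A\zeta)$, whence
\[
c^1+Sz(\pi_2,\pi_3)=\begin{pmatrix}(4H-1)\one+2\ell\\3H\one-2\ell\end{pmatrix}.
\]
For $\ell_i\in\{0,1,2\}$ we have
$\bit(4H-1+2\ell_i)=\bit(3H-2\ell_i)=[\ell_i=0]$. Together with
\eqref{eq:mismatch}, this gives (iii).
\end{proof}

\subsection{The digits of the minimizer}

Let $\rho_j=B^{-\nu_j}\in\{2^{-64},2^{-96}\}$ and $Q=HM^{-1}$. The matrix $Q$
is rational and symmetric, with eigenvalues in $[4/9,4/7]$. For $b\in\bbR^F$,
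consider the strongly convex function
\[
P_b(\beta)=\frac12\beta^\top Q\beta-b^\top\beta
+\sum_{j\in F}\big(|\beta_j|+\omega_{\rho_j}(\beta_j)\big).
\]
We single out the coordinate $o=((\blacksquare,\blacksquare),2,+)$.

\begin{lemma}[Recording the run]\label{lm:run}
From a word $w$ one can compute a rational vector $b$ such that the minimizer
of $P_b$ has the form
\begin{equation}\label{eq:blocks}
\beta=\frac1H\sum_{N\ge1}u_NB^{-N},\qquad u_N\in\{1,\dots,5H-1\}^F.
\end{equation}
Moreover, $\bit(u_{N,o})=1$ for some $N$ if and only if $w$ halts, and every
such $N$ is at least $192\cdot64^{T(w)}$.
\end{lemma}

\begin{proof}
We proceed in four steps.

\emph{Step 1: digits.} Take any vector of the form \eqref{eq:blocks}, and let
$d_{k,j}$ be the $k$-th binary digit of $\beta_j$. Since $5H<B/2$, the first
$25$ digits vanish, and the positions $32N-6,\dots,32N+25$ hold the $32$-bit
expansion of $u_{N,j}$. We call these positions block $N$. In particular,
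\begin{equation}\label{eq:digit}
d_{32N,j}=\bit(u_{N,j}).
\end{equation}
Every block contains both a $0$ and a $1$. So $\beta_j\in(0,1)$ is not dyadic,
and $P_b$ is differentiable at $\beta$. Define $z_N\in\{0,1\}^F$ by
$z_{N,j}=d_{N/\nu_j,j}$ if $\nu_j$ divides $N$, and $z_{N,j}=0$ otherwise. By
Lemma~\ref{lm:base}, the vector $v=(\omega'_{\rho_j}(\beta_j))_j$ satisfies
\begin{equation}\label{eq:v}
v=\sum_{N\ge1}z_NB^{-N}.
\end{equation}
Since $N/2<32N-6$, the vector $z_N$ depends only on $u_1,\dots,u_{N-1}$.

\emph{Step 2: addresses.} Let $w=w_0\cdots w_l$. For $(s,a)\in\bbZ^2$, put
\[
N(s,a)=192\cdot64^{a}\cdot96^{\,s+l+1-a}.
\]
This map is injective, as one sees by comparing the powers of $3$ and then
those of $2$. Call $N(s,a)$ an \emph{address} if $s\ge0$ and $0\le a\le s+l+1$,
and an \emph{initial} address if in addition $s=0$. Addresses are multiples of
$192$, and they are stable under multiplication by $64$ and by $96$.

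Label each integer $N\ge1$ by the pair $\lambda_N=(x_s(a-1),x_s(a))$ if
$N=N(s,a)$ is an address, and by the blank pair otherwise. If $192$ divides $N$
and $N$ is not an initial address, then
\begin{equation}\label{eq:labels}
\lambda_N=\big(\Phi(\lambda_{N/64}),\Phi(\lambda_{N/96})\big).
\end{equation}
Indeed, for an address $N=N(s+1,a)$ we have $N/64=N(s,a-1)$ and $N/96=N(s,a)$.
The pairs of row $s$ that have no address are blank, so \eqref{eq:labels} is
the rule of the automaton. If $N$ is not an address, then neither is $N/64$ nor
$N/96$, and both sides are blank.

\emph{Step 3: recursion.} By the last sentence of Step 1, we may define
recursively
\[
u_N=\begin{cases}
H\chi(\lambda_N)+\one&\text{if $N$ is an initial address},\\
c^0-Mz_N&\text{if $192$ does not divide $N$},\\
c^1-Mz_N&\text{otherwise}.
\end{cases}
\]
By Lemma~\ref{lm:step}(i), all entries lie in $(0,5H)$. We claim that
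$\bit(u_N)=\chi(\lambda_N)$ for all $N$. This is clear in the first case. In
the second case $\lambda_N$ is blank, and Lemma~\ref{lm:step}(ii) applies. In
the third case $N/2=32(N/64)$ and $N/3=32(N/96)$, so \eqref{eq:digit} and
induction give $z_N=z(\lambda_{N/64},\lambda_{N/96})$. The claim then follows
from Lemma~\ref{lm:step}(iii) and \eqref{eq:labels}.

Thus $\bit(u_{N,o})=1$ exactly when $\lambda_N=(\blacksquare,\blacksquare)$.
This happens for some $N$ if and only if $w$ halts. Such an $N$ is an address
$N(s,a)$ with $s\ge T(w)$, hence $N\ge192\cdot64^{T(w)}$.

\emph{Step 4: optimality.} By \eqref{eq:blocks} and \eqref{eq:v},
\[
H\beta+Mv=\sum_{N\ge1}(u_N+Mz_N)B^{-N}=:\bar c.
\]
Outside the finitely many initial addresses, $u_N+Mz_N$ equals $c^0$ or $c^1$,
according to $N$ modulo $192$. The remaining terms are obtained by running the
recursion up to the largest initial address. So $\bar c$ is rational and
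computable from $w$. With $b=\one+M^{-1}\bar c$, we get
$\nabla P_b(\beta)=Q\beta+v+\one-b=0$.
\end{proof}

\subsection{An exact linear test for halting}

A screening test only sees a linear form in the coefficients, whereas halting
is recorded in isolated digits of $\beta_o$. We therefore add $1$ at all the
positions $32N$. If no carry occurs, both $\beta_o$ and
$\omega'_{\rho_o}(\beta_o)$ move by known rational amounts, whatever the other
digits are. Let $\tau=\sum_{N\ge1}B^{-N}=1/(B-1)$.

\begin{lemma}[Detection of a carry]\label{lm:carry}
From a word $w$ one can compute rational vectors $b$ and $b'$ with the
following properties. The minimizers $\beta$ of $P_b$ and $\beta'$ of $P_{b'}$
have all their entries at least $2^{-58}$, and
\[
\gamma(w):=\beta_o+\tau-\beta'_o
\]
is zero if $w$ does not halt. If $w$ halts, then
$0<\gamma(w)\le2^{-192\cdot64^{T(w)}}$.
\end{lemma}

\begin{proof}
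Take $b$ and $\beta$ from Lemma~\ref{lm:run}, so that
$\beta_j\ge(HB)^{-1}=2^{-57}$ for all $j$. Write $\rho=\rho_o=2^{-64}$, and set
\[
\tau'=\sum_{N\ge1}\rho^{32N},\qquad
b'=b+\tau Qe_o+\tau'e_o,\qquad
\tilde\beta=\beta+\tau e_o.
\]
The vector $b'$ is rational. The blocks of $\tilde\beta_o$ hold the integers
$u_{N,o}+H<6H<B/2$. Hence no carry leaves its block, and
$\tilde\beta_o\in(0,1)$ is not dyadic.

We use Lemma~\ref{lm:base} to compare $\omega'_\rho(\tilde\beta_o)$ with
$\omega'_\rho(\beta_o)$, block by block. Let $k=32N$. If $\bit(u_{N,o})=0$,
only digit $k$ changes, and the derivative gains $\rho^k$. Otherwise
$\lfloor u_{N,o}/H\rfloor$ is $1$ or $3$, and becomes $2$ or $4$. The gain is
then $\rho^{k-1}-\rho^k$ or $\rho^{k-2}-\rho^{k-1}-\rho^k$. In both cases it
exceeds $\rho^k$ by an amount in $(0,\rho^{k-2})$. Therefore
\[
\omega'_\rho(\tilde\beta_o)=\omega'_\rho(\beta_o)+\tau'+\eta,\qquad
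\nabla P_{b'}(\tilde\beta)=\eta\,e_o,
\]
where $\eta\ge0$ is the sum of these excesses.

If $w$ does not halt, then $\eta=0$, so $\beta'=\tilde\beta$ and $\gamma(w)=0$.
If $w$ halts, put $N_1=192\cdot64^{T(w)}$. Then
\[
0<\eta\le\sum_{N\ge N_1}\rho^{32N-2}\le\frac49\,2^{-N_1}.
\]
The gradient at $\tilde\beta$ is nonzero, so $\beta'\ne\tilde\beta$. By strong
convexity,
\[
\eta\,\gamma(w)=\nabla P_{b'}(\tilde\beta)^\top(\tilde\beta-\beta')
\ge\frac49\norm{\tilde\beta-\beta'}^2>0.
\]
It follows that
$0<\gamma(w)\le\norm{\tilde\beta-\beta'}\le9\eta/4\le2^{-N_1}$. In particular,
$\beta'_j\ge2^{-57}-2^{-192}\ge2^{-58}$ for all $j$.
\end{proof}

\section{How long can it take to identify the active set?}

We now add one feature whose correlation with the residual measures $\gamma$.
It receives the index $0$.

\begin{theorem}\label{th:main}
There exist a rational matrix $X$ of full column rank with singular values in
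$[1/3,2/3]$, a regularizer of the form \eqref{eq:penalty}, and a computable map
from programs $\Pi$ to rational vectors $y(\Pi)$, such that
Problem~\eqref{eq:primal} with $y=y(\Pi)$ behaves as follows.
\begin{enumerate}
\item[(a)] If $\Pi$ accepts, then $|X_0^\top\hat\theta|<1$, so feature $0$ is
inactive.
\item[(b)] If $\Pi$ rejects, then $\hat\beta_0\ne0$.
\item[(c)] If $\Pi$ runs forever, then $\hat\beta_0=0$ and
$X_0^\top\hat\theta=1$.
\end{enumerate}
In all cases the other coefficients are nonzero. In particular, the instances
in (a) and (b) are non-degenerate.
\end{theorem}

\begin{proof}
\emph{The design.} The matrix $Q-I/4$ is rational, with eigenvalues in
$[7/36,9/28]$. Write it as $U^\top\Delta U$ with $U$ rational and $\Delta$
diagonal, positive and rational. Each diagonal entry of $\Delta$ is a sum of
four rational squares, so $Q-I/4=R^\top R$ for a rational matrix $R$. Set
\[
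W=\mathrm{diag}(R,R,R,R),\qquad q=(e_o,-e_o,-e_o,e_o),\qquad
g=\frac1{64}W(W^\top W)^{-1}q,
\]
and
\[
X=\begin{pmatrix}1/2&0\\g&W\end{pmatrix}.
\]
The singular values of $W$ lie in $[0.44,0.57]$, and
$\norm{g}\le2/(64\cdot0.44)<0.08$. Hence those of $X$ lie in $[0.36,0.65]$.
Each of the four copies of $F$ keeps the parameters $\rho_j=B^{-\nu_j}$, and
$\rho_0=2^{-64}$. None of this depends on $\Pi$.

\emph{The observations.} By Lemma~\ref{lm:automaton}, we can compute a word
$w^+$ that halts if and only if $\Pi$ accepts, and a word $w^-$ that halts if
and only if $\Pi$ rejects. Apply Lemma~\ref{lm:carry} to both. Let $\bar b$
stack the vectors $b,b'$ of $w^+$ and then those of $w^-$, and let $\bar\beta$
stack the four minimizers in the same order. Then
$q^\top\bar\beta=\gamma(w^+)-\gamma(w^-)$. Define
\[
\bar y=W(W^\top W)^{-1}\bar b,\qquad
y(\Pi)=\big(2-2g^\top\bar y,\ \bar y\big).
\]

\emph{The solution.} We have $W^\top\bar y=\bar b$ and $R^\top R+I/4=Q$. So the
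restriction of $P$ to $\{\beta_0=0\}$ is, up to a constant, the sum of the four
objectives of Lemma~\ref{lm:carry}. Its unique minimizer is $(0,\bar\beta)$.
The residual $\theta=y(\Pi)-X(0,\bar\beta)$ satisfies
\begin{equation}\label{eq:correlation}
X_0^\top\theta=1-g^\top\bar y+g^\top(\bar y-W\bar\beta)
=1-\frac{\gamma(w^+)-\gamma(w^-)}{64}.
\end{equation}
The point $(0,\bar\beta)$ minimizes $P$ if and only if $|X_0^\top\theta|\le1$.

If $\Pi$ accepts, \eqref{eq:correlation} lies in $(0,1)$. If $\Pi$ runs
forever, it equals $1$. In both cases $\hat\beta=(0,\bar\beta)$, which proves
(a) and (c). If $\Pi$ rejects, \eqref{eq:correlation} exceeds $1$, so
$\hat\beta_0\ne0$. In this last case $P$ has a subgradient of norm
$\gamma(w^-)/64$ at $(0,\bar\beta)$, and strong convexity gives
$\norm{\hat\beta-(0,\bar\beta)}\le\gamma(w^-)/16<2^{-58}$. The other
coefficients therefore remain positive.
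\end{proof}

For example, let $\Pi$ search for a contradiction in ZFC and reject if it finds
one. For the rational vector $y(\Pi)$, it is safe to discard feature $0$ if and
only if ZFC is consistent.

These instances are easy to optimize, since $L<3$. The proximal gradient method
with step $2$ satisfies
$P(\beta_{k+1})\le P(\beta)+\frac14\norm{\beta-\beta_k}^2$ for all $\beta$.
Taking $\beta=\beta_k+\frac13(\hat\beta-\beta_k)$ and using strong convexity
gives $\cE_{k+1}\le\frac23\cE_k$. Started at the origin, it has
$\cE_0\le\norm{y}^2/2$. So the margin is the only quantity in
Proposition~\ref{prop:nfs} that is not bounded in advance.

\subsection{A lower bound for every procedure}

\begin{definition}[Identification procedure]
An identification procedure is a computable map that takes a rational vector
$y$ and an integer $k$, and returns a set of features $\cA_k(y)$. Its
identification time $k_0(y)$ is the least $k$ such that $\cA_l(y)=\cA$ for all
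$l\ge k$, or $+\infty$ if there is none. The procedure is \emph{safe} if
$\cA_k(y)$ always contains the support of $\hat\beta$.
\end{definition}

The cost of an iteration is not restricted. The definition covers any
deterministic finite-precision implementation of safe rules, strong rules or
working sets, as well as reading off the support of the iterates. Safe
procedures with finite identification time exist. For instance, one can compute
a rational ball of radius $2^{-k}$ containing $\hat\theta$ and apply the sphere
test to it.

\begin{proposition}\label{prop:time}
Take the design and the regularizer of Theorem~\ref{th:main}, and let
$\varphi:\mathbb N\to\mathbb N$ be any computable function.
\begin{enumerate}
\item[(i)] For every identification procedure, infinitely many non-degenerate
rational instances satisfy $k_0(y)>\varphi(\size(y))$. If the procedure is
safe, they can be chosen with $\cZ=\{0\}$.
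\item[(ii)] There is a non-degenerate rational instance with $\cZ=\{0\}$ and
$\log_2(1/\delta_{\cZ})>\varphi(\size(y))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Accepting and rejecting programs are computably inseparable: no algorithm that
always stops answers yes on all the former and no on all the latter
\cite[Chapter~7]{Rogers}.

(i) Given $\Pi$, compute $y=y(\Pi)$, and answer yes if
$0\notin\cA_{\varphi(\size(y))}(y)$. By Theorem~\ref{th:main}, this answer is
correct for every accepting or rejecting program with
$k_0(y)\le\varphi(\size(y))$. If the answer were wrong on only finitely many
vectors $y$, a finite table would correct it, contradicting inseparability. A
safe procedure never answers yes on a rejecting program, so its errors all come
from case (a).

(ii) If $\Pi$ accepts, then \eqref{eq:correlation} and $\norm{X_0}\ge1/2$ give
\[
\delta_{\cZ}=\frac{\gamma(w^+)}{128\norm{X_0}}\le2^{-192\cdot64^{T(w^+)}}.
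\]
If (ii) failed, we would have $T(w^+)\le\varphi(\size(y(\Pi)))$ for every
accepting program. Running the automaton up to that row would then decide
whether $\Pi$ accepts, which is impossible.
\end{proof}

\begin{remark}[Exact arithmetic]
The Gap Safe sphere must shrink to the scale of this margin even in exact
arithmetic. The primal and the dual suboptimality are each at least
$\frac12\norm{\theta_k-\hat\theta}^2$, so
$\norm{\theta_k-\hat\theta}\le r_k/\sqrt2$. In case (a), discarding feature $0$
therefore requires $(1-1/\sqrt2)\,r_k<2\delta_{\cZ}$, hence
$r_k<7\delta_{\cZ}$.
\end{remark}

\begin{remark}[Plain $\ell_1$ penalty]\label{rk:lasso}
The staircase can be moved into a smooth loss. The Moreau envelope
$h_\rho(t)=\min_s\{\omega_\rho(s)+\frac12(t-s)^2\}$ is convex with a
$1$-Lipschitz derivative, and $h_\rho'(t+v)=v$ for
$v\in\partial\omega_\rho(t)$. Let $\beta$ minimize $P_b$ and have positive
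entries, and put $v=b-\one-Q\beta$. Then
$v_j\in\partial\omega_{\rho_j}(\beta_j)$, so $\xi=\beta+v$ has positive
entries. Let $Q_1=(Q^{-1}-I)^{-1}$, which is positive definite, and
$b_1=\one+Q_1Q^{-1}(b-\one)$. Then $Q_1\xi+v+\one=b_1$, so $\xi$ minimizes
\[
\frac12\xi^\top Q_1\xi-b_1^\top\xi+\sum_jh_{\rho_j}(\xi_j)+\norm{\xi}_1.
\]
Moreover $\beta=(I-Q)^{-1}(\xi-b+\one)$. Hence $\gamma(w^+)-\gamma(w^-)$ is a
rational affine function of the four vectors $\xi$, with a fixed linear part.
Repeat the proof of Theorem~\ref{th:main} with $R^\top R=Q_1$ and with this
linear part as $q$, absorbing the constant term in the first observation. This
gives (a)--(c), without the bounds on the singular values, for the penalty
$\norm{\cdot}_1$ and a separable loss whose terms are squares or functions
$h_\rho$.
\end{remark}

\subsection{Two cases where the time is predictable}

\paragraph{Truncated staircase.}
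Keep the design of Theorem~\ref{th:main}, and only the terms $k\le K$ in
\eqref{eq:omega}. Each $\hat\beta_j$ is then either a multiple of $2^{-K}$, or
a point $t$ where $\Omega_j'(t)-t/4$ is a multiple of $2^{-96(K+1)}$. The
coefficients of the second kind solve a linear system whose matrix is one of
the finitely many principal submatrices of $X^\top X+I/4$. So each
$X_j^\top\hat\theta$ is rational with denominator $2^{O(K+\size(y))}$. By
Proposition~\ref{prop:nfs}, proximal gradient with the Gap Safe rule identifies
the active set in $O(K+\size(y))$ iterations.

\paragraph{Noisy observations.}
Noise controls the margin whatever the shape of the penalty. The next result
holds for any design and any regularizer in Problem~\eqref{eq:primal}.

\begin{proposition}\label{prop:noise}
Let $y$ be Gaussian with any mean and covariance $\sigma^2I$. Then
$\mathbb P(\delta_{\cZ}\le\varepsilon)\le2pL\varepsilon/\sigma$ for all
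$\varepsilon>0$. Consequently, under the assumption of
Proposition~\ref{prop:nfs} and with probability at least $1-\alpha$, the Gap
Safe rule discards exactly the features of $\cZ$ at every iteration
\[
k>\frac1\kappa\log\frac{8p^2L^3\cE_0}{\alpha^2\sigma^2}.
\]
\end{proposition}

\begin{proof}
The function $\psi(\theta)=\frac12\norm{\theta}^2+\Omega^*(X^\top\theta)$ is
convex with an $L$-Lipschitz gradient, and $y=\nabla\psi(\hat\theta(y))$. By
cocoercivity of $\nabla\psi$,
\[
\big(\hat\theta(y')-\hat\theta(y)\big)^\top(y'-y)\ge\frac1L\norm{y'-y}^2.
\]
Fix $j$, let $u=X_j/\norm{X_j}$, and condition on the component of $y$
orthogonal to $u$. Then $u^\top\hat\theta$ is an increasing function of the
Gaussian variable $u^\top y$, with slope at least $1/L$.

If feature $j$ attains a margin at most $\varepsilon$, then $u^\top\hat\theta$
lies in one of at most two fixed intervals of length $2\varepsilon$. This event
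has probability at most
$4L\varepsilon/(\sigma\sqrt{2\pi})\le2L\varepsilon/\sigma$. A union bound over
$j$ gives the first claim. For the second, take
$\varepsilon=\alpha\sigma/(2pL)$ and apply Proposition~\ref{prop:nfs}.
\end{proof}

\paragraph{Related works.}
The identification bounds for proximal methods \cite{LFP,NSH,SJNS} involve a
margin at the solution, as does Proposition~\ref{prop:nfs}. Safe regions
smaller than the Gap Safe sphere have been found since \cite{YY,TEDH}.
Proposition~\ref{prop:time} is consistent with these results. It shows that, in
the generality of \cite{NFS}, no choice of solver or region yields a bound
computable from the data.

The closest negative result we know is due to Bastounis, Cucker and Hansen
\cite{BCH}. They prove that no algorithm determines the support of the Lasso on
all inputs when it can only read approximations of the data. That obstruction
disappears for exact rational data, which is the setting of
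Theorem~\ref{th:main}. Undecidability with exact data would be easy to obtain
by writing an enumeration of Turing machines into the penalty. Formula
\eqref{eq:omega} contains no such information.

Storing a computation in the digits of real numbers is classical for dynamical
systems and recurrent networks \cite{Moore,SS}. So is the use of
multiplicatively independent integers to obtain undecidability
\cite{Conway,Villemaire}. What we add is the storage of the entire run in the
minimizer of a strongly convex function (Lemmas~\ref{lm:step} and
\ref{lm:run}), and its exact detection by a linear form
(Lemma~\ref{lm:carry}). Proposition~\ref{prop:noise} is a quantitative form of
generic non-degeneracy \cite{DL}, in the spirit of the smoothed analysis of
termination in linear programming \cite{ST}.

\section{Conclusion}

For separable convex regularizers, finite identification of the active set does
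not come with a computable bound on the identification time. This already
happens with a quadratic loss, a fixed well-conditioned design, an explicit
strongly convex penalty and non-degenerate solutions. The margin in the bound
of \cite{NFS} can be replaced by a computable function of the data only under
further assumptions, such as finitely many rational pieces or random
observations.

Our example is a worst-case construction, with about $2\cdot10^7$ features and
two small ratios $\rho$. It does not suggest that screening is slow on usual
models. We do not know whether a single ratio suffices, or whether a
closed-form loss or penalty that is analytic away from the origin can behave in
the same way.

\end{document}
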